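# Learning Step-Size Schedules of Any Length from a Few Instances for Parametric Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many problem instances are needed to learn the step sizes of gradient descent for parametric quadratic minimization. Sambharya and Stellato found the optimal schedules of length $B\le 3$, and showed that these can be computed for the test distribution when it is a known Gaussian. We remove both the limit on $B$ and the need to know the distribution. For any Gaussian, with arbitrary unknown mean and covariance, minimizing the training loss over $N\ge7$ instances gives an expected test loss within a factor $1+2/N+O(N^{-3/2})$ of the best schedule. This factor does not depend on $B$, the dimension, or the condition number. Under two moment conditions, which hold for all log-concave distributions, $O(\sqrt{\log B}+1/\epsilon)$ instances give a factor $1+\epsilon$. Under these conditions, the dependence on $B$ is tight for the training minimizer up to a factor of $\sqrt{\log\log B}$.

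## 1 Introduction

We study *parametric quadratic problems*

$$
\text{minimize}\quad (1/2)z^TPz+x^Tz,
$$

in the variable $z\in\mathbf R^n$. The matrix $P$ is fixed and positive definite, with eigenvalues in $[\mu,L]$, and the parameter $x$ has distribution $\mathcal X$. The solution is $z^\star(x)=-P^{-1}x$. Gradient descent with step sizes $\theta=(\theta^0,\dots,\theta^{B-1})$ produces

$$
z^{k+1}_\theta(x)=z^k_\theta(x)-\theta^k\big(Pz^k_\theta(x)+x\big),\qquad z^0_\theta(x)=0.
$$

Given independent instances $x_1,\dots,x_N$ from $\mathcal X$, the test and training losses are

$$
r(\theta)=\mathbf E_{x\sim\mathcal X}\,|z^B_\theta(x)-z^\star(x)|^2,\qquad
\hat r(\theta)=\frac1N\sum_{i=1}^N|z^B_\theta(x_i)-z^\star(x_i)|^2.
$$

We write $r^\star=\min_\theta r(\theta)$ and let $\hat\theta$ be a minimizer of $\hat r$.

**Lookahead problems.** Sambharya and Stellato [1] call the minimization of these losses the $B$-step lookahead problem. Their main theorems solve it in closed form for $B=2$ and $B=3$ [1, Theorems 4 and 5]. If $\mathcal X$ is a known Gaussian, the same formulas attain $r^\star$ and yield a convergence rate [1, Theorems 6 and 7]. For longer schedules they use gradient-based training, with no optimality guarantee.

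**Data efficiency.** The experiments in [1] learn fifty or more step sizes from ten instances. The validation bounds in that paper certify a learned schedule, but they do not compare it with the best one. We make this comparison for quadratic minimization by bounding $\mathbf E\,r(\hat\theta)/r^\star$. A relative bound is needed because $r^\star$ decays exponentially in $B$, so any fixed additive error soon dominates it.

**Contributions.** Classical orthogonal polynomials give $\hat\theta$ for every $B$ (Proposition 1). Our new results concern its test loss.

- For every Gaussian distribution and every $B$, seven instances give a constant-factor approximation of $r^\star$, and $O(1/\epsilon)$ instances give a factor $1+\epsilon$ (Theorem 2). The mean is arbitrary, and the covariance need not commute with $P$. The learned schedule converges at the accelerated rate (Corollary 3).
- Under two moment conditions on the marginals, with arbitrary dependence between coordinates, $O(\sqrt{\log B}+1/\epsilon)$ instances suffice (Theorem 4).
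- Under the same conditions, the training minimizer can require $\Omega(\sqrt{\log B/\log\log B})$ instances. This happens even with uncorrelated coordinates that are each Gaussian (Theorem 5).

**Notation.** The Euclidean norm is $|\cdot|$. For scalar or vector functions of the training set, we write $\langle f,h\rangle=\mathbf E\,f^Th$ and $\|f\|^2=\langle f,f\rangle$. The commutator of two operators is $[A,T]=AT-TA$. The letter $C$ denotes absolute constants.

## 2 Related work

**Algorithm design.** Young's Chebyshev step sizes are optimal for quadratics in the worst case [2]. For a given spectral measure, the optimal residual polynomial is an orthogonal polynomial [3]. Pedregosa and Scieur [4] use this fact to design average-case optimal methods from a model of the spectral density. Proposition 1 is an instance of this theory, and we claim no novelty for it. Our subject is the cost of replacing the measure by an estimate from a few instances.

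**Generalization guarantees for learned optimizers.** Gupta and Roughgarden [5] bound the sample complexity of tuning one step size. Sharma [6] shows that $\tilde O(B^4/\epsilon^2)$ instances suffice to tune a schedule of length $B$ to additive error $\epsilon$ in the iteration count. PAC-Bayes [7] and distributionally robust [8] guarantees are also available. These results cover far more general objectives than ours, but they do not give a relative error bound that is uniform in $B$.

**Least squares from random samples.** Our training problem fits a member of a $B$-dimensional linear family of matrices to matrix-vector products. For general families, $O(B/\epsilon)$ random products give relative error $\epsilon$. Amsel et al. [9] obtain a constant factor, up to a small additive term, from $\tilde O(\sqrt B)$ adaptive two-sided products. For families with more structure, the usual approach bounds the smallest eigenvalue of the empirical Gram matrix [10, 11, 12]. Here that approach requires on the order of $\log B$ instances, as we explain in Section 3. Theorems 2 and 4 both go below this threshold.

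Least squares with weights estimated from a few replicates has been analyzed asymptotically, for independent groups, in [13, 14]. Our weights are dependent and noncentral, and our bounds are nonasymptotic. Zhao [15] shows that marginal small-ball conditions do not control restricted eigenvalues by Gaussian width, which is similar in spirit to Theorem 5.

**Proof techniques.** We borrow the double-commutator identity from the localization of Schrödinger operators [16]. We also use the Hoeffding decomposition [17], the principle that inverses of banded operators decay exponentially [18], and the energy characterization of electrical flows [19].

## 3 Solving the training problem

This section reduces both losses to weighted least squares. Let $q_j$ be orthonormal eigenvectors of $P$ with eigenvalues $\lambda_j$, and assume $\mathbf E|x|^2<\infty$. Define

$$
w_j=\mathbf E\,(q_j^Tz^\star(x))^2,\qquad y_j(x)=\frac{q_j^Tz^\star(x)}{\sqrt{w_j}},\qquad g_j=\frac1N\sum_{i=1}^Ny_j(x_i)^2,
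$$

discarding the indices with $w_j=0$. Note that $\mathbf Eg_j=1$. With $p_\theta(\lambda)=\prod_k(1-\theta^k\lambda)$, we have

$$
r(\theta)=\sum_jw_j\,p_\theta(\lambda_j)^2,\qquad \hat r(\theta)=\sum_jw_jg_j\,p_\theta(\lambda_j)^2.
$$

In all our results, every $g_j$ is positive almost surely. If at most $B$ distinct eigenvalues remain, then $r(\hat\theta)=r^\star=0$. We therefore assume that more than $B$ remain.

**Proposition 1** (classical; see [3, 4]). *Let $\bar z_j>0$ and $m_l=\sum_j\lambda_j^l\bar z_j$. The equation*

$$
\det\begin{bmatrix}m_1&m_2&\cdots&m_{B+1}\\ \vdots&\vdots&&\vdots\\ m_B&m_{B+1}&\cdots&m_{2B}\\ t^B&t^{B-1}&\cdots&1\end{bmatrix}=0
$$

*has $B$ distinct roots in $(1/L,1/\mu)$. If $\theta$ lists them in any order, then $p_\theta$ is the unique minimizer of $\sum_j\bar z_jp(\lambda_j)^2$ over all polynomials with $\deg p\le B$ and $p(0)=1$.*

The proof is in Appendix A.1. Taking $\bar z_j=w_jg_j$ gives $\hat\theta$, with $m_l=(1/N)\sum_iz^\star(x_i)^TP^lz^\star(x_i)$. Taking $\bar z_j=w_j$ shows that $r^\star$ is also optimal among momentum methods whose coefficients are shared across instances.

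**The least squares formulation.** The vectors $(\sqrt{w_j}\,p(\lambda_j))_j$ with $\deg p\le B$ and $p(0)=1$ form an affine space $u+V$, where $\dim V=B$ and $u\perp V$. Let $\Pi$ be the orthogonal projector onto $V$, and let $G=\mathbf{diag}(g_j)$. The learned schedule corresponds to the minimizer $e=u+d$ of $e^TGe$ over $u+V$. Hence

$$
\Pi Ge=0,\qquad r^\star=|u|^2,\qquad r(\hat\theta)=|e|^2=|u|^2+|d|^2. \tag{1}
$$

By Proposition 1, $d$ is a bounded function of the training set.

**The limit of eigenvalue bounds.** The usual analysis needs $\nu=\min\{v^TGv: v\in V,\ |v|=1\}$ to stay away from zero. Suppose that $n=B+1$ and the $y_j$ are independent standard normal variables. Then $V$ contains a nonzero vector supported on any two given coordinates, so $\nu$ is at most the second smallest $g_j$. This tends to zero in probability when $N=o(\log B)$. With so few instances, the empirical Gram matrix is nearly singular, and we must show that $d$ avoids its weak directions.

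## 4 Generalization guarantees for unseen data

We treat Gaussian distributions in Section 4.1 and general distributions in Section 4.2. Section 4.3 gives the lower bound. The expectation in $\mathbf E\,r(\hat\theta)$ is over the training set.

### 4.1 Lookahead analysis for unknown Gaussian distributions

Our main result gives a number of instances that works for all schedule lengths.

**Theorem 2.** *Let $\mathcal X$ be any Gaussian distribution, possibly degenerate. For every $P$, every $B\ge1$, and every $N\ge7$,*

$$
\mathbf E\,r(\hat\theta)\le\min\left\{\frac{25(N^2+1)}{4(N-6)(N+2)},\ \ 1+\frac2N+\frac{C}{N^{3/2}}\right\}r^\star.
$$

*The coefficient $2$ in the second bound cannot be replaced by a smaller absolute constant.*

The proof is in Appendix A.2. The first factor decreases in $N$. It is below $35$ at $N=7$ and below $14$ at $N=10$. Since $r(\hat\theta)\ge r^\star$, Markov's inequality also gives $r(\hat\theta)\le(1+C/(N\delta))r^\star$ with probability at least $1-\delta$.

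The proof starts from the fact that $d$ lies in the fixed subspace $V$ for every training set. Therefore, so do its derivatives with respect to the training data, and (1) makes them orthogonal to $Ge$. We find one fourth-order differential operator for which this orthogonality prevents $e_j$ from concentrating on the event that $g_j$ is small. The same operator works for every $j$, so the correlations between coordinates play no role.

Comparison with Young's step sizes gives a convergence rate.

**Corollary 3.** *In the setting of Theorem 2, with $\kappa=L/\mu$,*

$$
\mathbf E\,r(\hat\theta)\le140\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2B}\mathbf E|z^\star(x)|^2.
$$

Indeed, Young's schedule [2] satisfies $|p_\theta|\le2((\sqrt\kappa-1)/(\sqrt\kappa+1))^B$ on $[\mu,L]$, which bounds $r^\star$. Thus $O(\sqrt\kappa\log(1/\epsilon))$ learned steps reduce the mean square error by a factor $\epsilon$, without knowledge of $\mu$, $L$, or $\mathcal X$. The bound in [1, Theorem 7] for blocks of at most three steps gives $O(\kappa\log(1/\epsilon))$ steps and assumes that $\mathcal X$ is known.

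### 4.2 Lookahead analysis for general distributions

We now drop the Gaussian assumption and require only that, for some $M\ge1$,

$$
\mathbf E\,y_j(x)^4\le M\quad\text{and}\quad\mathbf E\,|y_j(x)|^{-1/2}\le M\qquad\text{for all }j. \tag{2}
$$

Every log-concave distribution satisfies (2) with an absolute constant $M$. This is because each $y_j$ is then log-concave, and a real log-concave variable with $\mathbf Ey^2=1$ satisfies $\mathbf Ey^4\le C$ and $\mathbf P(|y|\le t)\le Ct$ for all $t>0$ [20].

**Theorem 4.** *Assume (2). For every $P$, every $B\ge1$, and every $N\ge256M$,*

$$
\mathbf E\,r(\hat\theta)\le\left(1+\frac{64M}{N}+52M^8B^{8/N}2^{-N/(64M)}\right)r^\star.
$$

The proof is in Appendix A.3. If $N^2\ge1024M\log_2B$, the last term in the parentheses is at most $52M^82^{-N/(128M)}$. For fixed $M$ and $\epsilon\in(0,1]$, a factor $1+\epsilon$ therefore needs only $O(\sqrt{\log B}+1/\epsilon)$ instances.

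### 4.3 A lower bound

The dependence on $B$ in Theorem 4 cannot be removed.

**Theorem 5.** *For every $N\ge2$ and $B\ge1$, there are $P$ and $\mathcal X$ such that the $y_j(x)$ are uncorrelated, each is standard normal, $r^\star>0$, and*

$$
\mathbf E\,r(\hat\theta)\ge\frac{B^{1/N}}{25\,(16N^3)^N}\,r^\star.
$$

The proof is in Appendix A.4. These distributions satisfy (2) with $M=3$. A constant approximation factor over this class forces $\log B=O(N^2\log N)$, that is, $N=\Omega(\sqrt{\log B/\log\log B})$. The theorem also shows that Theorem 2 depends on the joint law. It cannot be deduced from the covariance and the distributions of the individual weights $g_j$.

**Scope of the results.** Theorems 2 and 4 also hold for a lookahead that starts after any fixed initial steps, and for the suboptimality loss, since these changes only rescale the $w_j$. They do not cover progressive training that reuses the same instances across blocks. Theorem 5 concerns the training minimizer, rather than all learning rules. We do not claim that the threshold of seven instances is optimal, and we leave open whether a constant number suffices for all log-concave distributions.

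## A Proofs

### A.1 Proof of Proposition 1

There are more than $B$ distinct eigenvalues, so the objective is a positive definite quadratic in the coefficients of $p$. Its minimizer subject to $p(0)=1$ is unique and is characterized by

$$
\sum_j\bar z_j\lambda_j\,p(\lambda_j)s(\lambda_j)=0\qquad\text{for all polynomials } s \text{ with }\deg s<B. \tag{3}
$$

Suppose that $p$ changes sign fewer than $B$ times in $(\mu,L)$. Let $s$ be the monic polynomial whose roots are these points. Then $ps$ has constant sign on $[\mu,L]$, so (3) forces it to vanish at every $\lambda_j$. Every root of $s$ is a root of $p$, so $p$ has more than $B$ roots, a contradiction. Hence $p$ has $B$ simple roots in $(\mu,L)$.

Let $\pi(\lambda)$ be the determinant in the proposition with last row $(1,\lambda,\dots,\lambda^B)$. For $1\le k\le B$, the sum $\sum_j\bar z_j\lambda_j^k\pi(\lambda_j)$ is a determinant with two equal rows, so $\pi$ satisfies (3). Up to sign, $\pi(0)$ is the Gram determinant $\det(m_{k+l})_{k,l=1}^B>0$. Therefore $p=\pi/\pi(0)$, and the stated determinant is $t^B\pi(1/t)$. ∎

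### A.2 Proof of Theorem 2

Write $x_i=\mathbf Ex+\Sigma^{1/2}\xi_i$, where $\Sigma$ is the covariance and $\xi=(\xi_1,\dots,\xi_N)$ is standard Gaussian. Let $\mathcal S$ be the space of smooth functions of $\xi$ which, together with all their derivatives, grow at most polynomially. Define

$$
A=-\Delta+\xi^T\nabla+N/2,\qquad T=A^2+1/4.
$$

The operator $A$ preserves $\mathcal S$ and is symmetric on it. It multiplies Hermite polynomials of degree $k$ by $k+N/2$ [21]. In particular,

$$
\|h\|\le(2/N)\|Ah\|,\qquad \langle h,Ah\rangle\le(2/N)\|Ah\|^2. \tag{4}
$$

Each weight $g_j$ has the form considered in the following lemma.

**Lemma 6.** *Let $N\ge7$, let $v$ be a unit vector, and let $\alpha^2+\sigma^2=1$ with $\sigma\ge0$. Define $\zeta,y\in\mathbf R^N$ by $\zeta_i=v^T\xi_i$ and $y_i=\alpha+\sigma\zeta_i$, and set $g=|y|^2/N$. Then, for every $f\in\mathcal S$,*

$$
\langle gf,Tf\rangle\ge\gamma\|f\|^2,\qquad\gamma=\frac{(N-6)(N+2)}{25}.
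$$

*Proof.* Let $D_i=v^T\nabla_{\xi_i}-\zeta_i/2$ and $Dh=(D_1h,\dots,D_Nh)$. Gaussian integration by parts shows that $D_i$ is antisymmetric. Also $[D_i,\zeta_l]=\delta_{il}$, and consequently

$$
2\langle\zeta_iD_ih,h\rangle=-\|h\|^2. \tag{5}
$$

Set $A_0=-\sum_iD_i^2+|\zeta|^2/4$. Expanding $D_i^2$ shows that $A-A_0$ is the Ornstein–Uhlenbeck operator $-\Delta+\xi^T\nabla$ in the coordinates orthogonal to $\zeta$. It is nonnegative and commutes with every $\zeta_i$ and $D_i$. Hence

$$
\|Dh\|^2+\tfrac14\|\zeta h\|^2\le\langle h,Ah\rangle,\qquad\|A_0h\|\le\|Ah\|. \tag{6}
$$

Let $c=4/(N-2)^2$. Hardy's inequality in $\mathbf R^N$ states that $\int\varphi^2/|\zeta-\zeta_0|^2\le c\int|\nabla\varphi|^2$ for every $\zeta_0$ and every $\varphi\in H^1(\mathbf R^N)$. Apply it to $\varphi=h\exp(-|\zeta|^2/4)$, with $\zeta_0$ the point where $y=0$, and integrate over the other coordinates. This gives

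$$
\sigma^2\big\|h/|y|\big\|^2\le c\|Dh\|^2, \tag{7}
$$

which also holds trivially if $\sigma=0$.

**Computing the double commutator.** From $[A,\zeta_i]=-2D_i$ and $[A,D_i]=-\zeta_i/2$, we get

$$
[A,[A,|y|^2]]=2\sigma y^T\zeta+8\sigma^2\sum_iD_i^2.
$$

The left side equals $A^2|y|^2-2A|y|^2A+|y|^2A^2$. Taking quadratic forms yields

$$
\begin{aligned}
\langle|y|^2f,Tf\rangle&=\|yAf\|^2+\big\langle f,(\sigma y^T\zeta+|y|^2/4)f\big\rangle-4\sigma^2\|Df\|^2\\
&\ge\|yAf\|^2+\|(\sigma\zeta+y/2)f\|^2-4\sigma^2\langle f,Af\rangle,
\end{aligned}
$$

where the second line uses (6). By Cauchy–Schwarz, (7), and (6),

$$
\sigma\langle f,Af\rangle\le\sigma\big\|f/|y|\big\|\,\|yAf\|\le\sqrt{c\,\langle f,Af\rangle}\;\|yAf\|.
$$

Thus $\sigma^2\langle f,Af\rangle\le c\|yAf\|^2$. Dividing by $N$, we obtain

$$
\langle gf,Tf\rangle\ge(1-4c)\|\sqrt g\,Af\|^2=\frac{(N-6)(N+2)}{(N-2)^2}\|\sqrt g\,Af\|^2. \tag{8}
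$$

**A bound that is uniform in the mean.** Expanding the square and using (5) gives

$$
\sum_i\|D(\zeta_ih)\|^2=\big\||\zeta|Dh\big\|^2+2\sum_i\langle\zeta_iD_ih,h\rangle+N\|h\|^2=\big\||\zeta|Dh\big\|^2.
$$

Next, apply $\|a+b\|^2\ge4\langle a,b\rangle$ to the two terms of $A_0h$. By (5) and (6),

$$
\|Ah\|^2\ge\sum_i\langle D_ih,D_i(|\zeta|^2h)\rangle=\big\||\zeta|Dh\big\|^2-N\|h\|^2.
$$

Pointwise, $N=|y-\sigma\zeta|^2+N\sigma^2\le2|y|^2+\sigma^2(2|\zeta|^2+N)$. Multiply this by $h^2/|y|^2$, take expectations, and apply (7) to $h$ and to each $\zeta_ih$. The last two displays and (4) then give

$$
\begin{aligned}
\|h/\sqrt g\|^2&\le2\|h\|^2+c\big(2\|Ah\|^2+2N\|h\|^2+N\langle h,Ah\rangle\big)\\
&\le\left(\frac8{N^2}+c\Big(4+\frac8N\Big)\right)\|Ah\|^2=\frac{24+32/N^2}{(N-2)^2}\|Ah\|^2.
\end{aligned}
$$

The numerator is at most $25$. Hence, for every polynomial $h$,

$$
|\langle Ah,f\rangle|=|\langle h/\sqrt g,\sqrt g\,Af\rangle|\le\frac5{N-2}\|Ah\|\,\|\sqrt g\,Af\|.
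$$

The operator $A$ maps the polynomials onto themselves, and they are dense in $L^2$. Therefore $\|f\|\le5\|\sqrt g\,Af\|/(N-2)$. Combining this with (8) proves the lemma. ∎

**The first bound.** For $t>0$, let $G_t=G+tI$, and let $e_t$ minimize $e^TG_te$ over $u+V$. By Cramer's rule in an orthonormal basis of $V$, the entries of $e_t$ are rational in $\xi$ with denominator at least $t^B$. They therefore lie in $\mathcal S$. Moreover, $e_t\to e$ almost surely as $t\to0$.

Apply $T$ entrywise. Since $e_t-u$ takes values in $V$, so does $T(e_t-u)$, and both are orthogonal to $G_te_t$. Also $Tu=\tau u$ with $\tau=(N^2+1)/4$. Lemma 6, applied to each entry, and the positivity of $T$ give

$$
\gamma\|e_t\|^2\le\langle G_te_t,Te_t\rangle=\tau\langle G_te_t,u\rangle=\tau\langle G_te_t,e_t\rangle\le\tau\langle G_tu,u\rangle=\tau(1+t)|u|^2.
$$

By Fatou's lemma and (1), $\mathbf E\,r(\hat\theta)\le(\tau/\gamma)r^\star$, as claimed.

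**The second bound.** Let $d_1=-\Pi(G-I)u$ and $d_2=e_t-u-d_1$. Both take values in $V$, and $\Pi G_td_2=-\Pi(G_t-I)d_1$. Lemma 6 gives

$$
\gamma\|d_2\|^2\le\langle G_td_2,Td_2\rangle=-\langle T(G_t-I)d_1,d_2\rangle.
$$

The entries of $(G_t-I)d_1$ are polynomials of degree at most four. On these, $T$ has norm $(N/2+4)^2+1/4\le C\gamma$. Letting $t\to0$ and using Fatou's lemma, we find $\|d-d_1\|\le C\|(G-I)d_1\|$.

In the notation of the lemma, each $g_j$ has variance $(4\alpha^2\sigma^2+2\sigma^4)/N\le2/N$. Hence $\|d_1\|^2\le2|u|^2/N$. By Gaussian hypercontractivity, the $L^4$ norm of a polynomial of degree at most two is at most three times its $L^2$ norm [21]. Applying this to $g_j-1$ and to the $j$-th entry of $d_1$ gives $\|(G-I)d_1\|\le9\sqrt{2/N}\,\|d_1\|\le18|u|/N$. Thus

$$
\|d-d_1\|\le C|u|/N, \tag{9}
$$

and the second bound follows from (1).

**Optimality of the coefficient.** Take $n=B+1$ distinct eigenvalues and independent standard normal $y_j$. Let $\ell_j$ be the Lagrange basis polynomials for the eigenvalues, and set $w_j=\ell_j(0)^2$. Since $p(0)=\sum_j\ell_j(0)p(\lambda_j)$, the space $u+V$ is a hyperplane of the form $\sum_j\pm e_j=1$. Hence $\Pi_{jj}=B/(B+1)$ and $\|d_1\|^2=2B|u|^2/((B+1)N)$. By (9), $N(\mathbf E\,r(\hat\theta)/r^\star-1)$ tends to $2B/(B+1)$ as $N\to\infty$. Since $B$ is arbitrary, the coefficient $2$ is optimal. ∎

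### A.3 Proof of Theorem 4

Let $\mathbf E_i$ denote expectation over $x_i$ alone. The Hoeffding decomposition [17] writes any square-integrable $f$ as the orthogonal sum of the functions

$$
f_S=\prod_{i\in S}(I-\mathbf E_i)\prod_{i\notin S}\mathbf E_i\,f,\qquad S\subseteq\{1,\dots,N\}.
$$

We set $f^{(k)}=\sum_{|S|=k}f_S$ and say that $f$ has degree $k$ if $f=f^{(k)}$. In that case, $\sum_i\|(I-\mathbf E_i)f\|^2=k\|f\|^2$ and $\sum_i\|\mathbf E_if\|^2=(N-k)\|f\|^2$.

**Multiplication by $G$ is tridiagonal.** Let $f$ and $h$ be bounded, with degrees $k$ and $l$. We claim that

$$
\begin{aligned}
\langle Gf,f\rangle&\ge(1-k/N)\|f\|^2,\\
|\langle Gf,h\rangle|&\le\sqrt{M(k+1)/N}\,\|f\|\|h\|&&\text{if }l=k+1,\\
\langle Gf,h\rangle&=0&&\text{if }l\ge k+2.
\end{aligned} \tag{10}
$$

By Cauchy–Schwarz, it suffices to treat one coordinate $j$. Put $Y_i=y_j(x_i)^2$. Multiplication by $Y_i$ commutes with $\mathbf E_{i'}$ for $i'\ne i$, so it preserves the degree in the variables other than $x_i$. In those variables, $\mathbf E_if$ has degree $k$ and $(I-\mathbf E_i)f$ has degree $k-1$. This proves the third claim. It also gives

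$$
\langle Y_if,f\rangle=\|\mathbf E_if\|^2+\langle Y_i(I-\mathbf E_i)f,(I-\mathbf E_i)f\rangle\ge\|\mathbf E_if\|^2,
$$

and, for $l=k+1$,

$$
|\langle Y_if,h\rangle|=|\langle Y_i\mathbf E_if,(I-\mathbf E_i)h\rangle|\le\sqrt M\,\|f\|\,\|(I-\mathbf E_i)h\|.
$$

Averaging over $i$ proves the other two claims.

**Decay across degrees.** Each $d^{(k)}$ is bounded and takes values in $V$. By (1) and $u\perp V$,

$$
\langle Gd,d^{(k)}\rangle=-\langle(G-I)u,d^{(k)}\rangle.
$$

The vector $(G-I)u$ has degree one and norm at most $s=\sqrt{M/N}\,|u|$. Let $a_k=\|d^{(k)}\|$, $a_{-1}=0$, and $k_0=\lfloor N/(128M)\rfloor\ge2$. For $0\le k<2k_0$, we have $1-k/N\ge1/2$ and $\sqrt{M(k+1)/N}\le1/8$. Hence (10) gives

$$
a_k\le(a_{k-1}+a_{k+1})/4+2s\,\mathbf 1(k=1),\qquad0\le k<2k_0. \tag{11}
$$

In particular, $a_k\le\max(a_{k-1},a_{k+1})/2$ for $2\le k<2k_0$. Starting from $k_0$ or $k_0+1$, we can iterate this inequality $k_0-1$ times. Since every $a_k$ is at most $\|d\|$,

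$$
\max(a_{k_0},a_{k_0+1})\le\eta,\qquad\eta=2^{1-k_0}\|d\|.
$$

Split $d=d_-+d_+$, where $d_-=\sum_{k\le k_0}d^{(k)}$. Summing (11) over $k\le k_0$ bounds $d_-$. The identity $\langle Ge,d_+\rangle=0$ and (10) bound $d_+$. The results are

$$
\|d_-\|\le\sum_{k\le k_0}a_k\le4s+\eta/2,\qquad
\langle Gd_+,d_+\rangle=-\langle Gd^{(k_0)},d^{(k_0+1)}\rangle\le\eta^2/8. \tag{12}
$$

**A crude eigenvalue bound.** Let $v\in V$ be a unit vector attaining the minimum $\nu$ from Section 3. Then $v_j^2\le\Pi_{jj}$. By Jensen's inequality and the arithmetic-geometric mean inequality,

$$
\nu^{-N/4}\le\sum_jv_j^2g_j^{-N/4}\le\sum_j\Pi_{jj}\prod_{i=1}^N|y_j(x_i)|^{-1/2}.
$$

Since $\sum_j\Pi_{jj}=B$, we get $\mathbf E\nu^{-N/4}\le BM^N=\Lambda^{N/4}$, where $\Lambda=M^4B^{4/N}\ge1$. For the event $\mathcal E=\{1/\nu>2\Lambda\}$, it follows that

$$
\mathbf E\nu^{-2}\le\Lambda^2,\qquad\mathbf E\,\nu^{-2}\mathbf 1_{\mathcal E}\le4\Lambda^22^{-N/4}.
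$$

Because $d^TGe=0$, we have $\nu|d|^2\le d^TGd\le u^TGu$. Also $\mathbf E(u^TGu)^2\le(1+M/N)|u|^4\le4|u|^4$. Cauchy–Schwarz now gives

$$
\|d\|^2\le2\Lambda|u|^2,\qquad\mathbf E\,|d|^2\mathbf 1_{\mathcal E}\le4\Lambda2^{-N/8}|u|^2. \tag{13}
$$

**Combining the bounds.** Outside $\mathcal E$, we have $|d|^2\le2|d_-|^2+4\Lambda\,d_+^TGd_+$, since $d_+\in V$. By (12) and (13),

$$
\|d\|^2\le64s^2+(1+\Lambda/2)\eta^2+4\Lambda2^{-N/8}|u|^2.
$$

The first inequality in (13) gives $\eta^2\le32\Lambda2^{-N/(64M)}|u|^2$. Therefore

$$
\|d\|^2\le\big(64M/N+52\Lambda^22^{-N/(64M)}\big)|u|^2,
$$

and (1) completes the proof. ∎

### A.4 Proof of Theorem 5

We first prove the bound for flows on a tree, and then realize these flows as limits of residual polynomials.

Let $J=\lfloor\log_2(B+1)/N\rfloor$. If $J=0$, the claimed factor is below one, and any Gaussian example with independent centered coordinates and $r^\star>0$ suffices. Otherwise, take a complete binary tree of depth $H=NJ$ and attach $B+1-2^H$ extra leaves to its root. The tree has $B+1$ leaves. If it has $b$ internal nodes, counting the root, then it has $n=b+B$ non-root nodes. These index our coordinates.

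A *unit flow* is a vector $\phi\in\mathbf R^n$ whose values at the children of each internal node $o$ sum to $\phi_o$, with the convention $\phi_{\rm root}=1$.

**The distribution.** Let $\delta=1/(16N^3)$. Assign to the root $N$ disjoint subintervals of $[0,1]$, each of length $\delta$, numbered modulo $N$. A node of the binary tree at depth $l$ inherits its parent's intervals, except that interval number $l$ is halved. The left child keeps the left half, and the right child keeps the right half.

Let $S_v$ be the union of the intervals at node $v$, and set $S_v=\emptyset$ for the extra leaves. The length $s_l$ of $S_v$ at depth $l$ of the binary tree satisfies $s_02^{-l/N}\le s_l\le s_02^{-\lfloor l/N\rfloor}$, where $s_0=N\delta$. The lower bound is the arithmetic-geometric mean inequality. In particular,

$$
s_H=2^{-J}s_0,\qquad\sum_{l=0}^Hs_l\le2N^2\delta=\frac1{8N}. \tag{14}
$$

For each non-root node $v$, choose a measure-preserving rearrangement $U_v$ of $[0,1]$ that sends $S_v$ to an initial interval and sends $S_{\rm root}\setminus S_v$ into $[1/2,1]$. Let $F$ be the distribution function of the absolute value of a standard normal variable. Draw $\omega$ uniformly from $[0,1]$, and set

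$$
y_v=\pm F^{-1}(U_v(\omega)),
$$

with independent fair signs. The $y_v$ are uncorrelated, and each is standard normal. We have $F(t)\ge t/2$ on $[0,1]$ and $F(1/2)<1/2$. Hence, at depth $l$, $|y_v|\le2s_l$ if $\omega\in S_v$, while $|y_v|\ge1/2$ if $\omega\in S_{\rm root}\setminus S_v$.

**The bound for flows.** Set $R_v=1/s_l$ at depth $l$ of the binary tree, and $R_v=(B+1)/s_0$ at the extra leaves. Define the test and training losses of a flow as $\sum_vR_v\phi_v^2$ and $\sum_vR_vg_v\phi_v^2$. The flow that splits evenly through the binary tree has test loss

$$
\sum_{l=1}^H\frac{2^{-l}}{s_l}\le\frac1{s_0}\sum_{l\ge1}2^{-l/2}\le\frac3{s_0}.
$$

With probability $\delta^N$, the training point $\omega_i$ lies in the $i$-th root interval for every $i$. On this event there is a path $v_1,\dots,v_H$ down the tree such that each $S_{v_l}$ contains all the training points. Thus $g_{v_l}\le4s_l^2$. By (14), the unit flow along this path has training loss at most $1/(2N)$. The same bound holds for the training minimizer $\hat\phi$.

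Let $O$ be the set of siblings of the path nodes, including the extra leaves. For each $v\in O$, some training point lies in $S_{\rm root}\setminus S_v$, so $g_v\ge1/(4N)$. By Cauchy–Schwarz and (14),

$$
\Big(\sum_{v\in O}|\hat\phi_v|\Big)^2\le\frac1{2N}\sum_{v\in O}\frac1{R_vg_v}\le2\sum_{l=0}^Hs_l\le\frac14.
$$

Conservation of flow gives $\hat\phi_{v_H}\ge1/2$. The test loss of $\hat\phi$ is therefore at least $1/(4s_H)=2^J/(4s_0)$. So the expected test loss of $\hat\phi$, divided by the optimal test loss, is at least

$$
\delta^N2^J/12\ge\delta^NB^{1/N}/24. \tag{15}
$$

**Choosing the eigenvalues.** Describe a node $v$ of depth $l$ by the positive integers $(i_1,\dots,i_l)$ recording which child is taken at each step from the root. For small $t>0$, let $a_{\rm root}=1$ and

$$
a_v=1+\sum_{k=1}^li_kt^{3k},\qquad\lambda_v=a_v-i_lt^{3l+1},\qquad c_v=i_lt^{2l+1}.
$$

For small $t$, the numbers $a_v$ and $\lambda_v$ are positive and all distinct. For an internal node $o$ of depth $k$, define $\psi_o(\lambda)=t^k/(\lambda-a_o)$. As $t\to0$,

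$$
c_v\psi_o(\lambda_v)\to\begin{cases}1&\text{if }o\text{ is the parent of }v,\\-1&\text{if }o=v,\\0&\text{otherwise.}\end{cases}
$$

In the first two cases the values are $1/(1-t)$ and $-1$. If $o$ is a proper descendant of $v$, then $|\lambda_v-a_o|\ge t^{3l+1}$ and $k\ge l+1$, so the value is $O(t)$. In the remaining cases, the last common ancestor of $o$ and $v$ has depth $h\le\min(k,l-1)$, and $|\lambda_v-a_o|\ge t^{3h+3}/2$ for small $t$. The value is then $O(t^{2(l-1-h)+(k-h)})$. This exponent is positive because $o$ is not the parent of $v$.

In addition, $-\psi_o(0)$ tends to one if $o$ is the root and to zero otherwise. Consequently, the $b$ linear equations

$$
\sum_vc_v\psi_o(\lambda_v)\,\phi_v=-\psi_o(0),\qquad o\text{ internal}, \tag{16}
$$

converge to the equations defining a unit flow. Those equations have full row rank, so (16) does too for small $t$. Its solution set then has dimension $n-b=B$.

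**Passing from flows to polynomials.** Let $Q(\lambda)=\prod_{o\text{ internal}}(\lambda-a_o)$, and let $\ell_v$ be the Lagrange basis polynomials for the $n$ points $\lambda_v$. Suppose that $\deg p\le B$ and $p(0)=1$. Then $pQ\psi_o$ is a polynomial of degree at most $n-1$, so

$$
\sum_v\ell_v(0)\,p(\lambda_v)Q(\lambda_v)\psi_o(\lambda_v)=Q(0)\psi_o(0).
$$

Therefore $\phi_v=\beta_vp(\lambda_v)$ solves (16), where

$$
\beta_v=-\frac{\ell_v(0)Q(\lambda_v)}{c_vQ(0)}\ne0.
$$

The affine map $p\mapsto\phi$ is injective. By counting dimensions, it is a bijection onto the solutions of (16).

Now take $P=\mathbf{diag}(\lambda_v)$, $z^\star_v=\sqrt{R_v}\,|\beta_v|\,y_v$, and $x=-Pz^\star$. The test and training losses of $p$ are exactly $\sum_vR_v\phi_v^2$ and $\sum_vR_vg_v\phi_v^2$. By Proposition 1, their minimizers are attained by step-size schedules.

The minimizer of a positive definite quadratic under linear constraints of full row rank depends continuously on the constraints. Hence, as $t\to0$, $r^\star$ converges to the optimal test loss of a flow, and $r(\hat\theta)$ converges almost surely to the test loss of $\hat\phi$. Fatou's lemma and (15) give

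$$
\liminf_{t\to0}\ \frac{\mathbf E\,r(\hat\theta)}{r^\star}\ge\frac{B^{1/N}}{24\,(16N^3)^N}.
$$

Any sufficiently small $t$ proves the theorem. ∎
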